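\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\Et}{\widetilde{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Learning Internal Representations from Unequal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A representation intended for future tasks has to be learnt from examples of
many earlier ones, and its price is the total number of examples consumed.
Baxter proved that $n=O(\kappa B)$ tasks with $m=O(\kappa A)$ examples each
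are enough. Here $A$ and $B$ are the logarithmic capacities of the output
functions and of the representations, and $\kappa=1/(\alpha^2\nu)$ measures
the accuracy required. The total is $O(\kappa^2AB)$.

It is proved here that the same uniform guarantee can be had from just those
entries of the $n\times m$ sample that lie under a {\em hyperbola}. The total
falls to $O(\kappa AB\ln\kappa)$ when $A\geq\ln\kappa$, and in general $A$ is
replaced by $A+\ln\kappa$. No assumption is made about the environment.

For $A\geq 6\ln\kappa$ the bound is shown to be optimal up to a constant
factor, logarithm included, among all ways of dividing the examples between
tasks in advance. For additive error it is optimal even among learners that
choose adaptively which task to sample. Learners that take equally many
examples from every task need $\Omega(\kappa^2AB)$. The method also gives
improved bounds for learning linear features for threshold classifiers.
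\end{abstract}

\section{Introduction}

Baxter \cite{B95} proposed that a learner should acquire its bias by learning
an {\em internal representation} from many related tasks, and proved two
theorems about the data this takes. The first says that $n$ given tasks can be
learnt from $m=O(a+b/n)$ examples each, where $a$ accounts for the
task-specific output functions and $b$ for the shared representation. The
second says that, once $n$ is of order $b$, the representation will also serve
for tasks not yet seen. He observed that this second guarantee, {\em learning
to learn}, costs $O(ab)$ examples in all. Both $a=\kappa A$ and $b=\kappa B$
contain an accuracy factor $\kappa$, which is $1/\alpha^2$ for additive error
$\alpha$, so the accuracy is paid for twice.

This paper improves the second theorem. To see why there is room, suppose a
representation for handwriting is to be chosen using samples from many
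writers. The merit of a representation is the error of the best classifier
built on it, averaged over writers. Many writers are needed because writers
differ. Long samples are needed because a classifier fitted to a short sample
looks better than it is. But the two needs do not have to be met by the same
writers. Short samples from many writers give a precise estimate of an
optimistic quantity. The optimism can then be measured on far fewer writers,
since it is small and so cannot vary much among them.

When this is done at every scale, the $i$th task is asked for about
$\kappa AB/i$ examples. It will be shown that the total
\[
O(\kappa^2AB)\qquad\text{can be replaced by}\qquad O(\kappa AB\ln\kappa)
\]
for $A\geq\ln\kappa$, with no increase in the order of the number of tasks or
of the longest sample. It will also be shown that the hyperbolic shape, the
product $AB$ and the logarithm are all necessary.

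Later distribution-free bounds for choosing a representation
\cite{B00,MPR,ABBSSU} refine the measures of complexity, but for additive
error $\alpha$ they still ask for at least of order $\alpha^{-2}$ tasks and
$\alpha^{-2}$ examples of each. Smaller samples are known to suffice if the
tasks are assumed to be diverse \cite{TJJ,Du}, or if the environment is
realisable \cite{ABBSSU,AHMS}. They also suffice for {\em improper} learners,
which need not return a member of the representation space \cite{ABBSSU}.
Bounds for tasks with unequal sample sizes are given in \cite{ZL}; in the
additive case they are governed by the harmonic mean of the sizes, so they do
not reward inequality. The division of a budget among tasks is studied in
\cite{Cioba} for a particular gradient-based learner, where equal division is
found to be optimal for homogeneous tasks.

The scheme sketched above is the {\em multilevel Monte Carlo} method
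\cite{Heinrich,Giles}. The closest result I know is that of Giles and Goda
\cite[Theorem 2]{GG}, who estimate a single expected maximum of finitely many
conditional means at cost $O(\alpha^{-2}\ln^2(1/\alpha))$. Their constant is
quadratic in the number of means, and they remove the logarithms under margin
conditions. Multilevel estimates have been used inside stochastic optimisation
\cite{SC,SHK}, and have been combined with Richardson extrapolation when the
bias has an expansion in powers \cite{Giles,LP}. Three very recent preprints
\cite{Dew1,Dew2,Curv} concern optimal or adaptive estimation of nested
expectations. I know them only by title, and claim no priority for the
appearance of a single logarithm in the estimation of one nested expectation.

What is claimed here is the optimal sample size for learning a representation,
jointly in the accuracy, the confidence and both capacities. The main step is
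lemma \ref{keylem}. It shows that for an arbitrary function class, with no
margin condition and no expansion of the bias, one step of extrapolation makes
the normalised biases {\em summable} over all scales.

Section \ref{framesec} sets up the model and section \ref{mainsec} states the
upper and lower bounds. The learner is described in section \ref{algsec} and
applied to linear features in section \ref{linsec}. Proofs are collected in
the appendices.

\section{The model}
\label{framesec}

The setting is that of \cite{B95}. A {\em task} is a probability measure $P$
on $Z=X\times Y$ and an {\em environment} is a probability measure $Q$ on
tasks. The learner has a space $\F$ of {\em representations}
$f\colon X\to V$, a space $\G$ of {\em output functions} $g\colon V\to Y'$,
and a bounded loss function, scaled so that $l\colon Y\times Y'\to[0,1]$.
Write $l_{g\circ f}(x,y)=l(y,g(f(x)))$, and write $Ph$ for the expectation of
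a function $h$ under $P$. The {\em true loss} of a representation is
\[
E^*(f,Q)=\int\inf_{g\in\G}Pl_{g\circ f}\;dQ(P).
\]
Conventions on measurability are in appendix \ref{measapp}.

Deviations are measured in Haussler's metric \cite{H92},
\[
d_\nu(x,y)=\frac{|x-y|}{\nu+x+y}.
\]
Throughout, $0<\alpha,\delta<1$, $0<\nu\leq1$ and
\[
\kappa=\frac1{\alpha^2\nu}.
\]
With $\nu=1$, the requirement $d_\nu\leq\alpha$ is additive error of order
$\alpha$. With $\alpha$ constant and $\nu$ small it gives the faster rates
appropriate to nearly realisable environments. Call a learner {\em reliable}
(for given $\alpha,\nu,\delta$) if in every environment $Q$ it returns, with
probability at least $1-\delta$, an $\hat f\in\F$ such that
\[
d_\nu\Bigl(E^*(\hat f,Q),\ \inf_{f\in\F}E^*(f,Q)\Bigr)\leq\alpha .
\]

A {\em design} is a sequence of integers $m_1\geq\dots\geq m_n\geq1$. To
sample according to it, draw $P_1,\dots,P_n$ independently from $Q$, and then
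draw $m_i$ independent examples from $P_i$. These form the $i$th {\em row}.
The {\em size} of the design is $\sum_im_i$. Baxter's $(n,m)$-samples are the
{\em rectangular} designs, in which every $m_i$ equals $m$.

An {\em adaptive learner} with budget $T$ has no fixed design. At each of at
most $T$ steps it asks either for one example of a fresh task or for one more
example of an old task. Its choice may be randomised and may depend on all it
has seen.

\section{Sample sizes for good generalisation}
\label{mainsec}

The bounds are expressed through the two capacities of \cite{B95}.

\begin{defn}
For a class $\HH$ of functions into $[0,1]$, let $\C(\ep,\HH)$ be the
supremum, over probability measures $P$, of the size of the smallest
$\ep$-cover of $\HH$ by its own members in the pseudo-metric $P|h-h'|$. Let
$l_\G$ be the class of maps $(v,y)\mapsto l(y,g(v))$, $g\in\G$. For
$f,f'\in\F$ put
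\[
D_{f,f'}(z)=\sup_{g\in\G}|l_{g\circ f}(z)-l_{g\circ f'}(z)|,
\]
and define $\C^*(\ep,\F)$ in the same way from the pseudo-metrics
$PD_{f,f'}$. When the capacities are finite, set
\begin{equation}
\label{AB}
A=\bigl\lceil1+\ln\C(\ep,l_\G)\bigr\rceil,\qquad
B=\ln\frac{8\,\C^*(\ep,\F)}{\delta}.
\end{equation}
\end{defn}

In this notation, with $\ep=\alpha\nu/32$, theorem 2 of \cite{B95} says that a
rectangular design with $n=O(\kappa B)$ and $m=O(\kappa A)$ determines the true
loss of the learnt representation to within $\alpha$ in $d_\nu$, with
probability $1-\delta$, whichever learner is used. Below, $c$ and $C$ denote
positive absolute constants, not necessarily the same at each occurrence.

\subsection{Generalisation from a hyperbolic sample}

The first theorem reaches the same accuracy, with a different estimate of the
true loss, while leaving most of the rectangle unread.

\begin{thm}
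\label{upper}
There are absolute constants $c_0,C>0$ with the following property. Let
$\ep=c_0\alpha\nu$ and let $A,B$ be given by \eqref{AB}. There is a design,
depending only on $\alpha,\nu,A$ and $B$, with
\[
n\leq C\kappa B,\qquad
m_i\leq C\min\Bigl\{\kappa A,\ \frac{\kappa(A+\ln\kappa)B}{i}\Bigr\}
\]
and
\begin{equation}
\label{total}
\sum_{i=1}^nm_i\leq C\,\kappa\,(A+\ln\kappa)\,B\,\ln(2\kappa),
\end{equation}
and there is a function $\Eh\colon\F\to[0,1]$ computed from the sample, such
that in every environment $Q$, with probability at least $1-\delta$,
\begin{equation}
\label{uniform}
|\Eh(f)-E^*(f,Q)|\leq\alpha\bigl(\nu+E^*(f,Q)\bigr)
\quad\text{for all }f\in\F .
\end{equation}
In particular $d_\nu(\Eh(f),E^*(f,Q))\leq\alpha$ for all $f\in\F$.
\end{thm}
\begin{proof}
This is given in appendix \ref{upperapp}.
\end{proof}

The function $\Eh$ takes finitely many values, so it has a minimiser $\hat f$.
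If $E_0=\inf_fE^*(f,Q)$, then \eqref{uniform} gives
\[
(1-\alpha)\bigl(\nu+E^*(\hat f,Q)\bigr)\leq\nu+\Eh(\hat f)
\leq(1+\alpha)(\nu+E_0),
\]
and hence $d_\nu(E^*(\hat f,Q),E_0)\leq2\alpha$. Applying the theorem with
$\alpha/2$ therefore yields a reliable learner.

For Lipschitz bounded neural networks with $W_\G$ weights in the output
functions and $W_\F$ in the representation, the capacity estimates of
\cite{B95} give $A=O(W_\G\ln\kappa)$ and $B=O(W_\F\ln\kappa)$ for fixed
$\delta$ and $\kappa\geq2$. The number of examples is thus reduced from
\[
O\Bigl(\frac{W_\F W_\G}{\alpha^4\nu^2}\ln^2\kappa\Bigr)
\qquad\text{to}\qquad
O\Bigl(\frac{W_\F W_\G}{\alpha^2\nu}\ln^3\kappa\Bigr).
\]

\subsection{Necessity of the hyperbola}

The next theorem says that, unless the number of tasks is exponential in $A$,
every successful design contains a hyperbola like that of theorem \ref{upper}.
It is proved for finite spaces, whose capacities at every scale are at most
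their cardinalities.

\begin{thm}
\label{lower}
For all integers $N\geq2$ and $k\geq1$ there is a classification problem, with
zero-one loss, $|\G|=N$ and $|\F|=2^k$, for which the following holds. Let
$\alpha\leq1/128$ and $\delta\leq1/4$, and put $A=\ln N$ and
$B=\ln(8\cdot2^k/\delta)$. Suppose a reliable learner uses the design
$m_1,\dots,m_n$. Then either $n>B\sqrt N/100$, or
\begin{equation}
\label{profile}
\#\{i\colon m_i>x\}\geq\frac{c\,\kappa AB}{x}
\qquad\text{whenever}\quad\frac A2\leq x\leq\frac{\kappa A}{8192}.
\end{equation}
If $A\geq6\ln\kappa$ then, in either case,
\[
\sum_{i=1}^nm_i\geq c\,\kappa AB\ln\kappa,
\]
and if moreover the design is rectangular then $nm\geq c\,\kappa^2AB$.
\end{thm}
\begin{proof}
This is given in appendix \ref{lowerapp}.
\end{proof}

So for $A\geq6\ln\kappa$ the bound \eqref{total} is the best possible function
of $\alpha,\nu,A$ and $B$, up to a constant factor. Also, Baxter's total is
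the best possible for rectangles. It could not have been improved in this
range by a sharper analysis, or by a better learner, without changing the
shape of the sample. The restriction on $A$ is mild, since the usual bounds
for a class with $W$ real parameters are of order $W\ln\kappa$.

\subsection{Adaptive sampling}

One might hope to remove the logarithm by abandoning a task as soon as its
best output function has become clear. This does not work.

\begin{thm}
\label{adaptive}
For the problem and parameters of theorem \ref{lower}, with
$A\geq6\ln\kappa$, every reliable adaptive learner has budget
\[
T\geq c\,\kappa AB\ln\frac1\alpha .
\]
\end{thm}
\begin{proof}
This is given in appendix \ref{lowerapp}.
\end{proof}

This matches \eqref{total} whenever $\nu$ is at least a fixed power of
$\alpha$. In particular, for $A\geq12\ln(1/\alpha)$, the worst-case cost of
learning a representation to additive error $\alpha$ is
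\[
\Theta\Bigl(\frac{AB}{\alpha^2}\ln\frac1\alpha\Bigr),
\]
with or without adaptivity, against $\Theta(AB/\alpha^4)$ for rectangular
samples.

These results have limits. The lower bounds are worst-case over spaces of
given capacity, and concern learners that return a member of $\F$. The exact
order is left open when $A$ is much smaller than $\ln\kappa$, and for adaptive
learners when $\nu$ is smaller than every power of $\alpha$. When the
logarithmic capacities grow like a power of $1/\ep$, bounds by Gaussian
averages \cite{MPR} can be better than bounds by capacities at one scale,
whether Baxter's or the present one. Finally, nothing is claimed about the
computation needed to minimise $\Eh$.

\section{Representation learning via extrapolation}
\label{algsec}

The design and the estimate of theorem \ref{upper} are as follows. Put
$\gamma=c_0\alpha$, where $c_0\leq1$, so that $\ep=\gamma\nu$. Let $L$ be the
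least integer with $4^L\geq1/(\gamma^2\nu)$, let $r=\lceil1+L/A\rceil$, and for
each {\em level} $\ell=0,\dots,L$ set
\[
M_\ell=4^\ell A,\qquad n_\ell=\min\{2^{2L-\ell},\ r4^{L-\ell}\}.
\]
Given a representation $f$ and a row $z_1,z_2,\dots$ of length at least
$M_\ell$, let
\[
U_\ell=\inf_{g\in\G}\frac1{M_\ell}\sum_{j=1}^{M_\ell}l_{g\circ f}(z_j)
\]
be the least training error on its first $M_\ell$ examples. Define the
extrapolated errors and their increments by
\begin{equation}
\label{Rdef}
R_0=\Delta_0=U_0,\qquad
R_\ell=2U_\ell-U_{\ell-1},\qquad
\Delta_\ell=R_\ell-R_{\ell-1}\qquad(\ell\geq1).
\end{equation}
A {\em block} consists of $n_\ell$ rows of length $M_\ell$ for each level
$\ell$, every row coming from a fresh task. It yields the estimate
\begin{equation}
\label{block}
\Et(f)=\sum_{\ell=0}^L\ \frac1{n_\ell}\sum_{\text{rows of level }\ell}\Delta_\ell .
\end{equation}

The whole design consists of $K$ blocks, where $K$ is the least odd integer
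with $K\geq8B$, and $n'=\lceil4B/\ep\rceil$ {\em pilot} rows of length one. The
learner proceeds in three steps.
\begin{enumerate}
\item With $P'$ the empirical measure of the pilot examples, it chooses
$\F_0\subseteq\F$ with $|\F_0|\leq\C^*(\ep,\F)$, and a map
$\pi\colon\F\to\F_0$ with $P'D_{f,\pi f}\leq\ep$ for all $f$.
\item For each member of $\F_0$ it computes \eqref{block} on each block.
\item It takes $\Eh(f)$ to be the median of the $K$ values $\Et(\pi f)$,
truncated to $[0,1]$.
\end{enumerate}
Covers built from part of the data \cite{BK} and medians of independent
estimates \cite{NY} are standard devices.

The purpose of the extrapolation in \eqref{Rdef} can be explained informally.
The bias of $U_\ell$ may be of order $\sqrt{A/M_\ell}$ at every level for one
and the same task, and this costs the ordinary multilevel estimate a second
logarithm. Now to a good approximation the bias is $\psi(M_\ell^{-1/2})$, where
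$\psi$ is a {\em convex} function, depending on the task, with $\psi(0)=0$.
The bias of $R_\ell$ is then about $\psi(2s)-2\psi(s)$, with $s=M_\ell^{-1/2}$.
Divided by $s$, this is twice an increment of the monotone function
$\psi(s)/s$, and such increments telescope. Thus for any one task the
normalised biases of all the $R_\ell$ add up to no more than the order of the
worst case at a single level.

\section{Example: learning linear features}
\label{linsec}

Let $X=\R^d$, let $\F$ be the linear maps from $\R^d$ to $\R^p$, let $\G$ be the
indicators of halfspaces in $\R^p$, and use zero-one loss. This is the main
example of \cite{ABBSSU}. The capacity $\C^*$ is of no use here, because the
output functions are discontinuous, but the block estimate \eqref{block} still
works.

\begin{thm}
\label{linear}
For these spaces there is an estimate satisfying \eqref{uniform} with
probability at least $1-\delta$ in every environment, computed from a design
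with
\[
n=O\Bigl(\kappa\Bigl[dp^2\ln(2dp\kappa)+\ln\frac1\delta\Bigr]\Bigr)
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nm_i=O\bigl(p\ln^2(2\kappa)\bigr).
\]
\end{thm}
\begin{proof}
This is given in appendix \ref{linapp}.
\end{proof}

The table compares this with the bounds stated in \cite{ABBSSU} for learners
that return a member of $\F$. Constants and logarithms are omitted and $\eta$
is the excess loss. In the agnostic case take $\nu=1$ and $\alpha$ of order
$\eta$. In the realisable case, where $\inf_fE^*(f,Q)=0$, take $\nu=\eta$ and
$\alpha=1/4$.

\begin{center}
\begin{tabular}{l|ccc}
 & tasks & mean examples per task & total\\ \hline
agnostic, \cite{ABBSSU} & $dp^2/\eta^4$ & $p/\eta^2$ & $dp^3/\eta^6$\\
agnostic, theorem \ref{linear} & $dp^2/\eta^2$ & $p$ & $dp^3/\eta^2$\\ \hline
realisable, \cite{ABBSSU} & $dp^2/\eta^{p+2}$ & $p+2$ & $dp^3/\eta^{p+2}$\\
realisable, theorem \ref{linear} & $dp^2/\eta$ & $p$ & $dp^3/\eta$
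\end{tabular}
\end{center}

In the agnostic case the saving in tasks comes from a direct count of sign
patterns, and the saving in examples per task from the design. The realisable
bound of \cite{ABBSSU} has the merit that {\em every} row is short. Theorem
\ref{linear} shows that its exponential number of tasks is avoided if rows
need only be short on average.

\appendix

\section{Proofs of theorems \ref{upper} and \ref{linear}}
\label{upperapp}

Write $P_m$ for the empirical measure of $m$ independent draws from $P$. Until
$c_0$ is fixed, near the end of the proof of theorem \ref{upper}, no constant
$C$ depends on it.

Haussler's inequality (\cite{H92}; it is also the case $n=1$ of lemma 3 in
\cite{B95}, which has a better exponent) states that for a permissible class
$\HH$ of functions into $[0,1]$, $t>0$ and $0<\beta<1$,
\[
\Pr\{\exists h\in\HH\colon d_t(P_mh,Ph)>\beta\}
\leq4\,\C(\beta t/8,\HH)\,e^{-\beta^2tm/16}.
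\]
Only the case $\beta=1/2$ is needed, in the following form.

\begin{lem}
\label{haussler}
With probability at least $1-4\,\C(t/16,\HH)e^{-tm/64}$, every $h\in\HH$
satisfies $P_mh\leq3Ph+t$ and $Ph\leq3P_mh+t$.
\end{lem}

\subsection{The training error of a finite class}

Part (iii) of the next lemma is proved by Lindeberg's replacement method
applied to a smoothed minimum, as in \cite{Chatterjee,CCK}. The argument is
localised here so that the error shrinks with the least risk.

\begin{lem}
\label{finitelem}
Let $h_1,\dots,h_N$ map $Z$ into $[0,1]$, with $\ln N\leq A$ and $A\geq1$. Let
$\lambda'=\min_jPh_j$, let $w>0$ satisfy $w\geq\lambda'$, and put
$V_m=\min_jP_mh_j$. There is a convex function
$\psi\colon[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that, for every
integer $m\geq A/w$,
\begin{enumerate}
\item[(i)] $\psi(m^{-1/2})\leq2\sqrt{Aw/m}$;
\item[(ii)] $\Var V_m\leq8w/m$;
\item[(iii)] $|\lambda'-\Ex V_m-\psi(m^{-1/2})|\leq Cw^{1/3}(A/m)^{2/3}$.
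\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_j=Ph_j$, and let $\xi$ be the random vector with coordinates
$h_j(z)-\mu_j$, where $z\sim P$. Then $|\xi_j|\leq1$ and
$\Ex\xi_j^2\leq\min\{\mu_j,1/4\}$. Let $\Gamma$ be a centred Gaussian vector
with the covariance of $\xi$, and define
\[
\psi(s)=\lambda'-\Ex\min_j(\mu_j+s\Gamma_j).
\]
A minimum of affine functions is concave, so $\psi$ is convex. Clearly
$\psi(0)=0$, and $\psi\geq0$ by Jensen's inequality.

{\em Two estimates.} Let $S$ be $1/m$ times a sum of at most $m$ independent
vectors, each distributed as $\xi$ or as $\Gamma$, and let $0<u\leq1$. Both
$\Ex e^{-u\xi_j}$ and $\Ex e^{-u\Gamma_j}$ are at most $e^{u^2\mu_j}$; for the
first, use $e^x\leq1+x+x^2$ on $[-1,1]$. Hence
$\Ex\exp(um(-S_j-u\mu_j))\leq1$. Summing over $j$ and applying Jensen's
inequality,
\begin{equation}
\label{max}
\Ex\max_j(-S_j-u\mu_j)\leq\frac A{um}.
\end{equation}
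Next let $p$ be a random probability vector with
$\sum_jp_j(\mu_j+S_j)\leq\min_j(\mu_j+S_j)+w$. Then
\[
\tfrac12\sum_jp_j\mu_j\leq\min_j(\mu_j+S_j)+w+\max_j(-S_j-\mu_j/2).
\]
The three terms on the right have expectations at most $w$, $w$ and
$2A/m\leq2w$. Therefore
\begin{equation}
\label{local}
\Ex\sum_jp_j\mu_j\leq8w.
\end{equation}

{\em Part (i).} Take $m$ Gaussian summands, so that $S$ is distributed as
$m^{-1/2}\Gamma$. Since
$\min_j(\mu_j+S_j)\geq(1-u)\lambda'-\max_j(-S_j-u\mu_j)$, inequality
\eqref{max} gives $\psi(m^{-1/2})\leq uw+A/(um)$. Choose
$u=\sqrt{A/(mw)}\leq1$.

{\em Part (ii).} Let $\hat\jmath$ attain the minimum in $V_m$, and let
$V_m^{(i)}$ be the value of $V_m$ after $z_i$ is replaced by an independent
copy $z_i'$. Then $V_m^{(i)}-V_m\leq h_{\hat\jmath}(z_i')/m$. The Efron--Stein
inequality \cite[Theorem 3.1]{BLM} gives
\[
\Var V_m\leq\sum_{i=1}^m\Ex\bigl(V_m^{(i)}-V_m\bigr)_+^2
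\leq\frac{\Ex\mu_{\hat\jmath}}m .
\]
Now apply \eqref{local} with $p$ the point mass at $\hat\jmath$.

{\em Part (iii).} Put $\tau=(w/(Am^2))^{1/3}$. Since $m\geq A/w$,
\[
m\tau\geq1,\qquad\tau A=w^{1/3}(A/m)^{2/3}\leq w.
\]
For $x\in\R^N$ let
\[
\Phi(x)=-\tau\ln\sum_je^{-x_j/\tau},\qquad
p_j(x)=\frac{e^{-x_j/\tau}}{\sum_ie^{-x_i/\tau}}.
\]
Then $\min_jx_j-\tau A\leq\Phi(x)\leq\min_jx_j$. Also $\sum_jp_j(x)x_j$ equals
$\Phi(x)$ plus $\tau$ times the entropy of $p(x)$, so it is at most
$\min_jx_j+w$. Thus \eqref{local} applies to $p=p(\mu+S)$.

For $\zeta\in\R^N$, the third derivative of $t\mapsto\Phi(x+t\zeta/m)$ is
$\tau^{-2}m^{-3}$ times the third central moment of the numbers $\zeta_j$ under
the weights $p_j(x+t\zeta/m)$. Its absolute value is therefore at most
\[
8\tau^{-2}m^{-3}\sum_jp_j(x+t\zeta/m)|\zeta_j|^3.
\]
Let $\bar\zeta=\sum_ip_i(x)\zeta_i$. For $0\leq t\leq1$, Jensen's inequality in
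the denominator and $m\tau\geq1$ give
\[
p_j(x+t\zeta/m)
=\frac{p_j(x)e^{-t\zeta_j/(m\tau)}}{\sum_ip_i(x)e^{-t\zeta_i/(m\tau)}}
\leq p_j(x)\,e^{|\zeta_j-\bar\zeta|}.
\]
For fixed $x$, and for $\zeta$ equal to either $\xi$ or $\Gamma$,
\[
\Ex\bigl[|\zeta_j|^3e^{|\zeta_j-\bar\zeta|}\bigr]\leq C\mu_j .
\]
For $\xi$ this holds because $|\xi_j-\bar\xi|\leq2$ and
$\Ex|\xi_j|^3\leq\mu_j$. For $\Gamma$ it follows from the Cauchy--Schwarz
inequality, because $\Gamma_j-\bar\Gamma$ is a centred Gaussian of variance at
most $1$ and $(\Ex\Gamma_j^6)^{1/2}\leq\sqrt{15}\,\mu_j$.

Now $V_m=\min_j(\mu_j+S_j)$, where $S$ is the mean of $m$ copies of $\xi$.
Replace these copies by copies of $\Gamma$, one at a time. At each step expand
$\Phi$ to second order about $x=\mu+S'$, where $S'$ is the contribution of the
other $m-1$ summands. The terms of order at most two have the same expectation
before and after the replacement. By the bounds just obtained and
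\eqref{local}, the remainders contribute at most
\[
C\tau^{-2}m^{-3}\,\Ex\sum_jp_j(\mu+S')\mu_j\leq C\tau^{-2}m^{-3}w .
\]
Adding the $m$ steps, and the error made in passing between $\Phi$ and the
minimum,
\[
\Bigl|\Ex V_m-\Ex\min_j(\mu_j+m^{-1/2}\Gamma_j)\Bigr|
\leq2\tau A+\frac{Cw}{\tau^2m^2}\leq Cw^{1/3}(A/m)^{2/3}.\qedhere
\]
\end{proof}

\subsection{All levels of one task}

\begin{lem}
\label{keylem}
Fix a representation $f$ and a task $P$, and put
$\lambda=\inf_gPl_{g\circ f}$ and $w=\lambda+\nu$. For a row drawn from $P$,
the variables \eqref{Rdef} satisfy
\begin{align}
M_\ell\,\Ex(R_\ell-\lambda)^2&\leq CAw\qquad(0\leq\ell\leq L),\label{each}\\
\sum_{\ell=0}^LM_\ell\,\Ex(R_\ell-\lambda)^2&\leq C(A+L)w.\label{all}
\end{align}
\end{lem}

Summing \eqref{each} would give $AL$ in place of $A+L$ in \eqref{all}.

\begin{proof}
Let $\HH=\{l_{g\circ f}\colon g\in\G\}$. Pushing measures forward under
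$(x,y)\mapsto(f(x),y)$ shows that $\C(\ep,\HH)\leq\C(\ep,l_\G)\leq e^A$. Note
that $\ep\leq\nu$ and $4^L\ep^2\leq4\nu$. Call a level {\em low} if
$4^\ell w<4$ and {\em high} otherwise. Level $0$ is low because $w\leq2$.

{\em Low levels.} For every $h\in\HH$ we have $0\leq U_\ell\leq P_{M_\ell}h$,
so $\Ex U_\ell^2\leq(Ph)^2+Ph/M_\ell$. Taking the infimum over $h$, and using
$(U_\ell-\lambda)^2\leq U_\ell^2+\lambda^2$, gives
$\Ex(U_\ell-\lambda)^2\leq2w^2+w/M_\ell$. Hence
\[
M_\ell\,\Ex(R_\ell-\lambda)^2\leq C(Aw\cdot4^\ell w+w).
\]
The sum of $4^\ell w$ over the low levels is at most $16/3$. So the low levels
satisfy \eqref{each} and contribute at most $C(A+L)w$ to \eqref{all}.

{\em Passing to a finite class.} Let $\HH'\subseteq\HH$ be an $\ep$-cover for
the measure $P$ with at most $e^A$ members. For each $h\in\HH$ choose
$h'\in\HH'$ with $P|h-h'|\leq\ep$. Define $\lambda'$, $U'_\ell$ and $R'_\ell$
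by using $\HH'$ in place of $\HH$. Then
$\lambda\leq\lambda'\leq\lambda+\ep\leq w$, and
\[
0\leq U_\ell'-U_\ell\leq\sup_{h\in\HH}P_{M_\ell}|h-h'|.
\]
The class $\{|h_1-h_2|\colon h_1\in\HH,\ h_2\in\HH'\}$ has $\ep$-capacity at
most $e^{2A}$. By lemma \ref{haussler}, for every $t\geq16\ep$ the supremum
exceeds $3\ep+t$ with probability at most $4\exp(2A-tM_\ell/64)$. Integrating
this tail gives
\[
\bigl(\Ex(U_\ell'-U_\ell)^2\bigr)^{1/2}\leq C(\ep+A/M_\ell)=C(\ep+4^{-\ell}).
\]
Consequently
\begin{equation}
\label{three}
M_\ell\,\Ex(R_\ell-\lambda)^2\leq
CA(4^\ell\ep^2+4^{-\ell})+CM_\ell\Var R'_\ell
+CM_\ell(\Ex R'_\ell-\lambda')^2 .
\end{equation}

{\em High levels.} If there are any, they form an interval
$\ell_0\leq\ell\leq L$ with $\ell_0\geq1$ and $M_{\ell_0-1}\geq A/w$. Lemma
\ref{finitelem} therefore applies to $\HH'$ at each of the sizes
$M_{\ell_0-1},\dots,M_L$.

Since $4^L\ep^2\leq4w$ and $4^{-\ell_0}\leq w$, the first term of \eqref{three}
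has sum at most $CAw$ over the high levels. By part (ii) of lemma
\ref{finitelem}, the second term is at most $Cw$ at each high level.

For the third term put $\chi_\ell=\sqrt{M_\ell}\,\psi(M_\ell^{-1/2})\geq0$. As
$\psi$ is convex and $\psi(0)=0$, the ratio $\psi(s)/s$ is non-decreasing in
$s$, so $\chi_{\ell-1}\geq\chi_\ell$. We have
\[
\Ex R'_\ell-\lambda'=(\lambda'-\Ex U'_{\ell-1})-2(\lambda'-\Ex U'_\ell)
\]
and $\sqrt{M_\ell}=2\sqrt{M_{\ell-1}}$, so part (iii) gives
\[
\sqrt{M_\ell}\,|\Ex R'_\ell-\lambda'|
\leq2(\chi_{\ell-1}-\chi_\ell)+C\sqrt{Aw}\,(4^\ell w)^{-1/6}.
\]
On summing over the high levels, the first terms telescope and the second form
a geometric series. By part (i), $\chi_{\ell_0-1}\leq2\sqrt{Aw}$. Therefore
\[
\sum_{\ell=\ell_0}^L\sqrt{M_\ell}\,|\Ex R'_\ell-\lambda'|\leq C\sqrt{Aw}.
\]
A sum of squares of non-negative numbers is at most the square of their sum,
so the third terms of \eqref{three} add up to at most $CAw$. Both \eqref{each}
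and \eqref{all} follow.
\end{proof}

\subsection{Proof of theorem \ref{upper}}

{\em One block.} Fix $f$ and put $\bar w=\nu+E^*(f,Q)$. Expectations now
include the draw of the task, so that $\lambda$ is random and
$\Ex\lambda=E^*(f,Q)$. Let $v_\ell=\Ex\Delta_\ell^2$. Then
$v_0\leq\Ex U_0\leq\bar w$, and for $\ell\geq1$,
\[
\Delta_\ell^2\leq2(R_\ell-\lambda)^2+2(R_{\ell-1}-\lambda)^2 .
\]
Averaging lemma \ref{keylem} over the task therefore gives
\[
v_\ell\leq C4^{-\ell}\bar w,\qquad\sum_{\ell=0}^L4^\ell v_\ell\leq Cr\bar w .
\]
The rows are independent and $1/n_\ell\leq4^{-L}(2^\ell+4^\ell/r)$. Hence
\[
\Var\Et(f)\leq\sum_{\ell=0}^L\frac{v_\ell}{n_\ell}\leq C4^{-L}\bar w .
\]
The expectations of the increments telescope, so $\Ex\Et(f)=\Ex R_L$. By
\eqref{each},
\[
\bigl(\Ex\Et(f)-E^*(f,Q)\bigr)^2\leq\Ex(R_L-\lambda)^2\leq C4^{-L}\bar w .
\]
Since $4^{-L}\leq\gamma^2\nu\leq\gamma^2\bar w$, the mean squared error of
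$\Et(f)$ is at most $C\gamma^2\bar w^2$. By Markov's inequality there is an
absolute constant $C_1$ such that
\begin{equation}
\label{quarter}
\Pr\bigl\{|\Et(f)-E^*(f,Q)|>C_1\gamma(\nu+E^*(f,Q))\bigr\}\leq\tfrac14 .
\end{equation}

{\em The medians.} By Hoeffding's inequality, the median over the $K$ blocks
has a deviation as large as that in \eqref{quarter} with probability at most
$e^{-K/8}\leq e^{-B}$. The set $\F_0$ is independent of the blocks, so the
probability that this happens for some member of $\F_0$ is at most
$\C^*(\ep,\F)e^{-B}=\delta/8$. Truncation to $[0,1]$ does not increase a
deviation.

{\em The cover.} The pilot examples are independent with law
$Q_Z=\int P\,dQ(P)$. For each $z$, $D_{f,f'}(z)$ is a pseudo-metric on $\F$, so
\[
|D_{f_1,f_2}-D_{f_1',f_2'}|\leq D_{f_1,f_1'}+D_{f_2,f_2'} .
\]
The class of all $D_{f_1,f_2}$ thus has $2\ep$-capacity at most
$\C^*(\ep,\F)^2$. Apply lemma \ref{haussler} to it with $t=32\ep$. Except with
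probability $4\,\C^*(\ep,\F)^2e^{-\ep n'/2}\leq\delta^2/16$, every $f\in\F$
satisfies
\[
|E^*(f,Q)-E^*(\pi f,Q)|\leq Q_ZD_{f,\pi f}
\leq3P'D_{f,\pi f}+32\ep\leq35\ep .
\]
So with probability at least $1-\delta$, for all $f\in\F$,
\begin{align*}
|\Eh(f)-E^*(f,Q)|&\leq C_1\gamma\bigl(\nu+E^*(f,Q)+35\ep\bigr)+35\ep\\
&\leq(36C_1+35)\,\gamma\bigl(\nu+E^*(f,Q)\bigr).
\end{align*}
Taking $c_0=1/(36C_1+35)$ proves \eqref{uniform}.

{\em The size of the design.} With $c_0$ fixed we have $4^L=O(\kappa)$,
$L=O(\ln(2\kappa))$, $rA\leq2A+L=O(A+\ln\kappa)$, $K=O(B)$ and
$n'=O(\kappa B)$. There are at most $2K4^L+n'=O(\kappa B)$ rows, and the
longest has length $M_L=O(\kappa A)$.

List the rows by decreasing level, with the pilot rows last. A row of level
$\ell$ has index $i\leq K\sum_{j\geq\ell}n_j\leq\frac43Kr4^{L-\ell}$, so
$im_i\leq\frac43KrA4^L=O(\kappa(A+\ln\kappa)B)$. A pilot row has $im_i\leq n$.
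Finally, the size is at most $K(L+1)rA4^L+n'$, which gives \eqref{total}.
\qed

\subsection{Proof of theorem \ref{linear}}
\label{linapp}

A class of indicators of VC dimension $v$ has $\ep$-capacity at most
$e(v+1)(2e/\ep)^v$ \cite{H95}. Halfspaces have $v=p+1$, and
$|l_g-l_{g'}|=|g-g'|$, so $A=O(p\ln(2\kappa))$. Use an odd number $K$ of the
blocks of section \ref{algsec}, with $K$ to be chosen, and no pilot rows. Let
$\Eh(f)$ be the truncated median of the values $\Et(f)$. Inequality
\eqref{quarter} still holds, since its proof used only the capacity of $l_\G$.
A block has between $4^L$ and $2\cdot4^L$ rows and at most $(L+1)rA4^L$
examples, which gives the stated mean row length.

Fix a row with inputs $x_1,\dots,x_m$, and consider the $(p+1)\times m$ matrix
with columns $(f(x_j),1)$. The labellings of the row by the functions
$g\circ f$, $g\in\G$, are determined by the sign vectors of the row space of
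this matrix. The signs of the square minors determine the rank, a set of rows
forming a basis of the row space, and the signs of the maximal minors of that
basis. These last determine the sign vectors of the row space, because the
chirotope of an oriented matroid determines its covectors
\cite[Chapter 3]{OM}. Hence all the $U_\ell$ of the row depend on $f$ only
through the signs of at most $(2M_L+2)^{p+1}$ polynomials, each of degree at
most $p$ in the $dp$ entries of $f$.

On $2K$ fixed blocks there are at most $s=4K4^L(2M_L+2)^{p+1}$ such
polynomials. Warren's theorem \cite{Warren}, in the form given in \cite{GJ},
says that $s\geq q$ polynomials of degree at most $p$ in $q$ variables take at
most $(8eps/q)^q$ sign patterns in $\{-,0,+\}^s$. Here this gives at most
$(8es)^{dp}$ patterns, a bound which is trivial if $s<dp$. So the family of
sets of blocks
\[
\{\Et(f)>y\},\qquad\{\Et(f)<y\}\qquad(f\in\F,\ y\in\R)
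\]
has growth function $\Pi(2K)\leq2(2K+1)(8es)^{dp}$.

By the Vapnik--Chervonenkis inequality \cite{VC}, for $K\geq128$ the
frequencies of all these sets among the $K$ blocks are within $1/8$ of their
probabilities, except with probability $4\Pi(2K)e^{-K/512}$. As
\[
\ln\Pi(2K)=O\bigl(dp\ln K+dp^2\ln(2p\kappa)\bigr),
\]
this is at most $\delta$ for some $K=O(dp^2\ln(2dp\kappa)+\ln(1/\delta))$.
Outside the exceptional event, \eqref{quarter} shows that for every $f$ at most
$3/8$ of the values $\Et(f)$ lie above the interval
$E^*(f,Q)\pm C_1\gamma(\nu+E^*(f,Q))$, and at most $3/8$ lie below it. So the
median lies inside it, and $C_1\gamma\leq\alpha$.
\qed

\section{Proofs of theorems \ref{lower} and \ref{adaptive}}
\label{lowerapp}

The construction hides one good output function among many. It is analysed by
the second moment method of sparse signal detection \cite{IS}. The reduction of
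an adaptive learner to a stopping rule for a single task follows an idea of Lee
and Valiant \cite{LV} for mixtures of coins.

\subsection{The environments}

Let $Y=Y'=\{0,1\}$ and $V=\{0,1\}^N$, and let $\G$ consist of the $N$
coordinate maps. An input $(t,v_+,v_-)$ consists of a {\em type}
$t\in\{1,\dots,k\}$ and two {\em views} $v_+,v_-\in V$. A representation
selects one view for each type:
\[
f_s(t,v_+,v_-)=v_{s_t},\qquad s\in\{-1,+1\}^k .
\]

Each task used below has a type $t$, an {\em activity} $\rho$, and possibly one
{\em planted} coordinate $u$, in a view $\sigma$, with a {\em strength} $h$. Its
examples all have type $t$, and their labels $y$ are fair coins. With
probability $1-\rho$ an example is {\em idle}, and all $2N$ coordinates equal
$y$. Otherwise it is {\em active}, and the coordinates differ from $y$
independently, the planted one with probability $(1-h)/2$ and the others with
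probability $1/2$. The least loss attainable with $f_s$ is $\rho(1-h)/2$ if
there is a planted coordinate in view $s_t$, and $\rho/2$ otherwise. The
learner will be told which examples are active, which can only help it.

Fix $\rho\in[\nu,1]$ and strengths $h_1,\dots,h_J\in[64\alpha,1]$, and put
\[
q=\frac\nu\rho,\qquad\eta_j=\frac{32\alpha}{h_j}\leq\frac12,\qquad
m_j^*=\frac{A}{2\rho h_j^2}.
\]
These satisfy
\begin{equation}
\label{rate}
q\eta_j^2=\frac{2048\,m_j^*}{\kappa A}.
\end{equation}
For $\theta\in\{-1,+1\}^k$ the environment $Q_\theta$ is as follows. With
probability $1-q$ the task has type $1$ and activity $0$. Otherwise it is
{\em live}: it has activity $\rho$ and a uniformly random type $t$. Half of the
live tasks have nothing planted. In the other half, $j$ and $u$ are uniformly
random, the view is $\sigma$ with probability $(1+\sigma\theta_t\eta_j)/2$, and
the strength is $h_j$.

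Since $h_j\eta_j=32\alpha$ for every $j$,
\[
E^*(f_s,Q_\theta)=\frac\nu2-\frac\nu{8J}\sum_jh_j
-\frac{4\alpha\nu}k\sum_t\theta_ts_t .
\]
So $f_\theta$ is optimal, and the excess loss of $f_s$ is
$8\alpha\nu H(s,\theta)/k$, where $H$ is Hamming distance. All true losses are
at most $\nu/2$, so the $d_\nu$-distance from the optimum is at least
$4\alpha H(s,\theta)/k$. In the environment $Q_\theta$, a reliable learner
therefore returns an $f_{\hat s}$ for which the event
\[
S_\theta=\{H(\hat s,\theta)\leq k/4\}
\]
has probability at least $1-\delta$.

Let $\Pr_\theta$ be the law, under $Q_\theta$, of the learner's random seed and
everything it observes. Put
$I=\max_{\theta,\theta'}\KL(\Pr_\theta\|\Pr_{\theta'})$.

\begin{lem}
\label{needlem}
For a reliable learner, $I\geq B/33$.
\end{lem}

\begin{proof}
The events $S_\theta$ and $S_{-\theta}$ are disjoint. By the data processing
inequality and $\delta\leq1/4$,
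\[
I\geq(1-2\delta)\ln\frac{1-\delta}\delta\geq\frac14\ln\frac1\delta
\geq\frac{\ln2}2 .
\]
Now fix $\theta'$. By Hoeffding's inequality, the average of
$\Pr_{\theta'}(S_\theta)$ over all $\theta$ is at most $e^{-k/8}$. For a
$\theta$ at which it is no larger than its average, data processing gives
$I\geq\frac34\cdot\frac k8-\ln2$. With $\ln2\leq2I$ this yields $I\geq k/32$.
Finally, $B\leq k\ln2+\frac52\ln(1/\delta)\leq33I$.
\end{proof}

\subsection{The information in one task}

Let $\mu_\theta$ be the law of an infinite stream of examples from a live task
of $Q_\theta$.

\begin{lem}
\label{infolem}
Let $\tau\geq0$ be a bounded stopping time for the stream. For all
$\theta,\theta'$, the Kullback--Leibler divergence of the law of the first
$\tau$ examples under $\mu_\theta$ from their law under $\mu_{\theta'}$ is at
most
\[
\frac1J\sum_{j=1}^J\eta_j^2\Bigl(16\,\mu_\theta\{\tau>m_j^*\}+6N^{-1/2}\Bigr).
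\]
\end{lem}

\begin{proof}
The type $t$ has the same law under both measures, so condition on it. Let
$\mu_0$, with expectation $\Ex_0$, be the law of the stream when nothing is
planted. Let $\xi_{i,\sigma,u}$ be $0$ if the $i$th example is idle. If it is
active, let $\xi_{i,\sigma,u}$ be $+1$ or $-1$ according as coordinate $u$ of
view $\sigma$ agrees or disagrees with the label. Planting a uniformly random
coordinate of strength $h_j$ in view $\sigma$ gives the first $m$ examples the
density
\[
\Lambda_{j,\sigma}(m)=\frac1N\sum_{u=1}^N\prod_{i=1}^m(1+h_j\xi_{i,\sigma,u})
\]
with respect to $\mu_0$. This is a non-negative $\mu_0$-martingale of mean $1$.
Under $\mu_0$, for each $i$, the $\xi_{i,\sigma,u}$ are centred and
uncorrelated with variance $\rho$. So for $m\leq m_j^*$,
\begin{equation}
\label{second}
\Ex_0(\Lambda_{j,\sigma}(m)-1)^2=\frac{(1+\rho h_j^2)^m-1}N\leq N^{-1/2}.
\end{equation}

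The density of $\mu_\theta$ is
\[
G_\theta=\frac1{2J}\sum_j\Bigl[1+\sum_\sigma
\frac{1+\sigma\theta_t\eta_j}2\Lambda_{j,\sigma}\Bigr]\geq\frac12 .
\]
Because $\eta_j\leq1/2$,
\[
|G_\theta-G_{\theta'}|\leq\frac1{2J}\sum_j\eta_j|\Lambda_{j,+}-\Lambda_{j,-}|,
\qquad
G_{\theta'}\geq\frac1{2J}\sum_j\Bigl[1+\frac{\Lambda_{j,+}+\Lambda_{j,-}}4\Bigr].
\]
Bound the Kullback--Leibler divergence by the $\chi^2$-divergence and apply the
Cauchy--Schwarz inequality. The result is at most
\begin{equation}
\label{chi}
\Ex_0\frac{(G_\theta(\tau)-G_{\theta'}(\tau))^2}{G_{\theta'}(\tau)}
\leq\frac1{2J}\sum_j\eta_j^2\,\Ex_0W_j(\tau),
\qquad
W_j=\frac{(\Lambda_{j,+}-\Lambda_{j,-})^2}{1+(\Lambda_{j,+}+\Lambda_{j,-})/4}.
\end{equation}

Fix $j$ and let $m=\lfloor m_j^*\rfloor$. The numerator of $W_j$ is a
submartingale, so by optional stopping and \eqref{second},
\[
\Ex_0[W_j(\tau);\tau\leq m]
\leq\Ex_0(\Lambda_{j,+}(m)-\Lambda_{j,-}(m))^2\leq4N^{-1/2}.
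\]
On the event $\{\tau>m\}$, which is determined by the first $m$ examples, use
$W_j\leq4(\Lambda_{j,+}+\Lambda_{j,-})$. Optional stopping, the inequality
$x\leq2+(x-1)^2$ and \eqref{second} give
\[
\Ex_0[W_j(\tau);\tau>m]
\leq4\sum_\sigma\Ex_0[\Lambda_{j,\sigma}(m);\tau>m]
\leq16\,\mu_0\{\tau>m\}+8N^{-1/2}.
\]
Lastly, $\mu_0\{\tau>m\}\leq2\mu_\theta\{\tau>m_j^*\}$, since
$G_\theta\geq1/2$ and $\tau$ is an integer. Substituting in \eqref{chi} and
averaging over $t$ completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{lower}}

Let $A/2\leq x\leq\kappa A/8192$ and take $J=1$. As $\rho$ ranges over
$[\nu,1]$ and $h_1$ over $[64\alpha,1]$, the product $\rho h_1^2$ takes every
value in $[4096/\kappa,1]$. They can therefore be chosen so that $m_1^*=x$.

The rows are independent. The law of each is a mixture, with weight $1-q$ on a
law that does not depend on $\theta$. By convexity of the divergence, lemma
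\ref{infolem} with $\tau=m_i$, and lemma \ref{needlem},
\[
\frac B{33}\leq I\leq
q\eta_1^2\Bigl(16\,\#\{i\colon m_i>x\}+6nN^{-1/2}\Bigr).
\]
Suppose $n\leq B\sqrt N/100$. As $q\eta_1^2\leq1/4$, the last term contributes
at most $3B/200<B/66$. Together with \eqref{rate} this proves \eqref{profile}.

If \eqref{profile} holds then, since $\kappa\geq2^{14}$,
\[
\sum_im_i=\int_0^\infty\#\{i\colon m_i>x\}\,dx
\geq c\,\kappa AB\ln\frac\kappa{4096}\geq\frac c7\,\kappa AB\ln\kappa .
\]
For a rectangular design, the two ends of the range in \eqref{profile} give
$n\geq2c\kappa B$ and $m>\kappa A/8192$.

It remains to treat the case $n>B\sqrt N/100$. If $A\geq6\ln\kappa$ then
\begin{equation}
\label{bigN}
\sqrt N=N^{1/3}N^{1/6}\geq\kappa^2A/6 .
\end{equation}
So the size of the design is at least $n\geq\kappa^2AB/600$, which implies both
bounds.
\qed

\subsection{Proof of theorem \ref{adaptive}}

Take $\rho=\nu$, so that every task is live. Let
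\[
J=1+\Bigl\lfloor\log_2\frac1{64\alpha}\Bigr\rfloor,\qquad
h_j=2^{1-j}\quad(1\leq j\leq J).
\]
Then $h_J\geq64\alpha$, $\frac17\log_2(1/\alpha)\leq J\leq\kappa$ and
$m_{j+1}^*=4m_j^*$.

Generate $T$ independent streams with law $\mu_\theta$, and let the $i$th supply
the examples of the $i$th fresh task requested. Let $\tau_i$ be the number of
examples the learner reads from it, so that $\sum_i\tau_i\leq T$. Given the
seed, the requests are determined by earlier observations. The likelihood ratio
of $\Pr_\theta$ to $\Pr_{\theta'}$ is therefore the product over $i$ of the
likelihood ratios of the first $\tau_i$ examples of stream $i$.

Conditionally on the seed and on all the other streams, stream $i$ still has
law $\mu_\theta$ and $\tau_i$ is a bounded stopping time for it. So lemma
\ref{infolem} bounds the conditional expectation of the logarithm of the $i$th
factor. Summing over $i$, and using \eqref{rate} and $\eta_j\leq1/2$,
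\[
\KL({\Pr}_\theta\|{\Pr}_{\theta'})\leq
\frac C{\kappa AJ}\sum_{i=1}^T\Ex_\theta\sum_{j=1}^Jm_j^*\one\{\tau_i>m_j^*\}
+\frac{3T}{2\sqrt N}.
\]
The sum over $j$ is geometric and is at most $\frac43\tau_i$. By \eqref{bigN}
and $J\leq\kappa$, the last term is at most $9T/(\kappa AJ)$. Hence
$I\leq CT/(\kappa AJ)$, and lemma \ref{needlem} gives $T\geq c\,\kappa ABJ$.
\qed

\section{Measurability}
\label{measapp}

In place of the f-permissibility of \cite{B95}, theorem \ref{upper} is
understood under the following convention. The two classes to which lemma
\ref{haussler} is applied are permissible in the sense used in \cite{H92}, and
the infima, suprema and choices of covers in the proof are measurable. All of
this is automatic when $\F$ and $\G$ are countable and each $l_{g\circ f}$ is
measurable, since one may always choose the first suitable object in a fixed
enumeration. If the loss depends continuously on finitely many real weights,
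one may pass to a countable dense set of weights. This changes neither the
infima over $\G$ nor the least true loss, and it changes the scale of the
capacities by at most a factor of two.

No convention is needed for the other theorems. In theorems \ref{lower} and
\ref{adaptive} all the spaces are finite. In theorem \ref{linear} the sets to
which the Vapnik--Chervonenkis inequality is applied are jointly semialgebraic
in the parameters and the data, and so form a permissible family.

\end{document}
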